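\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\OO}{\mathcal O}
\newcommand{\MM}{\mathcal M}
\newcommand{\TT}{\mathcal T}
\newcommand{\KK}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\partial}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}

\title{Passively decoding a quadratic mean field game from the fluctuations of its unknown stationary state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

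\begin{abstract}
The density of a large population in stationary equilibrium fluctuates spontaneously. We prove that these fluctuations decode the game. We consider mean field games with smooth local coupling on a compact connected Riemannian manifold, possibly with reflecting boundary, where one metric defines both the diffusion and the quadratic Hamiltonian. The data are the time correlations, in an arbitrarily small open window, of the limiting Gaussian density fluctuations around a stable stationary state. No input is applied and the value function is never observed. Up to an isometry and additive constants, the data determine the manifold, the Hamiltonian, the stationary state, and the running cost and its first density derivative along that state. They determine nothing more. If the cost increases strictly to infinity with the density, the data at all population sizes determine the whole cost up to a constant, without analyticity. The proof solves Gel'fand's inverse problem with local data for a class of indefinite Schr\"odinger systems, whose associated wave equation is not hyperbolic.

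\medskip
\noindent\textbf{Keywords.} Mean field games, inverse problems, passive measurements, unknown stationary states, Gel'fand problem, unique continuation.
\end{abstract}

\section{Introduction}

\subsection{Mathematical Setup}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe the Nash equilibria of large populations of small players. Let the state space be a compact connected Riemannian manifold $(M,g)$, with reflection at the boundary if there is one. We study the system
\begin{equation}\label{MFG}
\begin{cases}
-\p_tu-\Delta u+\frac12|\nabla u|^2=F(x,m)&\text{in }M,\\
\p_tm-\Delta m-\dv(m\nabla u)=0&\text{in }M,\\
\p_\nu u=\p_\nu m=0&\text{on }\p M.
\end{cases}
\end{equation}
Here $u$ is the value function, $m$ the density of players and $F$ the running cost. All operators refer to $g$, so that the Hamiltonian is $\mathcal H(x,p)=\frac12g^{jk}(x)p_jp_k$.

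Liu and Lo \cite{LiuLo}, continuing \cite{LLZ}, posed the problem of recovering an unknown stationary state $U=(u_0,m_0)$ together with $F$ and $\mathcal H$. They ask which perturbations of $U$ should serve as data, how these are to be collected, and whether they suffice. In their protocol one imposes small changes in the boundary values of both $u$ and $m$ and measures the resulting Cauchy data. An observer of an actual population can seldom do this. The value function is an expectation held by the players, and the density is not under the observer's control. What one can usually do is count the players in a small region.

We show that this is enough, because the population perturbs itself. If each player carries mass $1/N$, then the density and the value deviate from the stationary state by $N^{-1/2}\rho$ and $N^{-1/2}v$, where to leading order
\begin{equation}\label{fluct}
\begin{cases}
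d\rho=\big[\Delta\rho+\dv(\rho\nabla u_0+m_0\nabla v)\big]dt+\dv\big(\sqrt{2m_0}\,d\mathbf W\big),\\
dv=\big[-\Delta v+\nabla u_0\cdot\nabla v-\p_mF(x,m_0)\rho\big]dt+d(\text{martingale}).
\end{cases}
\end{equation}
The vector valued white noise $d\mathbf W$ is the aggregate of the individual noises. The martingale is an unknown, which reflects that the players cannot foresee this noise. We take \eqref{fluct} as our model of the fluctuations. For monotone $F$ we derive it from a game with finitely many players in Section \ref{sec:finite}.

Let $\OO$ be any nonempty open subset of the interior $M^\circ$. Our measurement is the family of correlations
\begin{equation}\label{data}
\MM_{g,F,U}=\big\{\mathcal C_t(f,f'):=\E[\rho_t(f)\rho_0(f')]\ :\ t\ge0,\ f,f'\in C_c^\infty(\OO;\R)\big\},
\end{equation}
where $\rho_t(f)=\int\rho_tf$ is the fluctuation of the head count weighted by $f$. Our main result says that, for stable $U$, and up to an isometry and additive constants,
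\begin{equation}\label{formal}
\MM_{g,F,U}\quad\longleftrightarrow\quad\big(M,\ g,\ u_0,\ m_0,\ F(\cdot,m_0),\ \p_mF(\cdot,m_0)\big)
\end{equation}
is a one-to-one correspondence. The topology of $M$, its walls and the total mass of the population are among the unknowns. There is no geometric condition on $g$ or $\OO$, and the dimension is arbitrary.

\subsection{Technical Developments and Discussion}

Most uniqueness theorems for MFG inverse problems with many measurements prescribe families of initial or boundary data and use high order linearization; see \cite{LMZ,LZ,DLZ} and the monograph \cite{book}. Unknown stationary states were treated in \cite{LLZ,LiuLo}. In \cite{LiuLo} the domain and the diffusion are known, and the Hamiltonian lies in a known conformal class. The cost is analytic, with $F=\p_mF=0$ along $m_0$, so the linearized equation for the value does not contain the density. Here the two equations are fully coupled, and the reflecting condition and conservation of mass are kept. Statistical identification of parametric MFGs with common noise is studied in \cite{LaLa}.

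That equilibrium correlations encode linear response is the fluctuation--dissipation principle \cite{Kubo}. The closest uniqueness theorem we know is that of Helin, Lassas, Oksanen and Saksala \cite{HLOS}, who recover a non-trapping metric from waves driven by white noise; see also \cite{FK}. A central limit theorem for Nash equilibria with smooth nonlocal coupling was proved by Delarue, Lacker and Ramanan \cite{DLR}. To our knowledge, such fluctuations have not been shown before to determine a game or its stationary state.

The main difficulty is the forward-backward structure. In Hopf--Cole variables (cf.\ \cite{SGU}), the data give the resolvent on $\OO\times\OO$ of the Bogoliubov--de Gennes operator
\[
D=J(-\Delta+Q),\qquad J=\operatorname{diag}(1,-1),
\]
where $Q$ is a symmetric matrix potential. For $J=I$, recovering $(M,g,Q)$ is Gel'fand's problem. It is solved by the boundary control method of Belishev and Kurylev \cite{BK}; see \cite{KOP} for systems. That method rests on finite speed of propagation and on Tataru's unique continuation theorem \cite{Tataru} for $\p_s^2+D$. For our $J$, this operator couples a hyperbolic equation to an elliptic one, and finite speed of propagation is lost. The recent preprint \cite{OA} treats local data for the Laplacian at zero frequency in dimension at least three, by a different method. We do not use it.

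We replace travel times by exponential decay rates of $(D-k^2)^{-1}$ as $k\to\infty$ off the axes. Agmon's estimate \cite{Agmon} says that the rate is at least the distance to the source. Our key result, Proposition \ref{speed}, is a sharp local converse: the rate cannot grow with slope larger than one at the edge of the source. A commutator argument for the equation together with $\p/\p\bar k$ improves any slope larger than one to an arbitrarily large slope. A non-sharp continuation argument, in the spirit of Robbiano \cite{Robbiano}, then finishes the proof. The commutator technique is H\"ormander's \cite{Hormander}, and the use of holomorphy to improve exponential decay is related to the watermelon argument of \cite{DKSU}.

Our results have the following limits. Unlike \cite{LiuLo}, we need the Hamiltonian and the diffusion to come from the same metric. The data are exact correlations of the limiting Gaussian field, and we prove no stability estimate for finite populations or finite records.

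Section \ref{sec:prelim} states the results and Section \ref{sec:forward} treats the forward problems. Section \ref{sec:decay} develops the resolvent estimates, and Section \ref{sec:proof} proves the main theorems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Admissible class}

\begin{definition}
A game $(M,g,F)$ is \emph{admissible} if $(M,g)$ is a smooth compact connected Riemannian manifold of dimension $n\ge1$ with smooth, possibly empty, boundary, and $F\in C^\infty(M\times[0,\infty);\R)$. A \emph{stationary state} is a smooth pair $U=(u_0,m_0)$, with $m_0>0$ and Neumann conditions, such that for some $c_0\in\R$
\begin{equation}\label{stat}
c_0-\Delta u_0+\tfrac12|\nabla u_0|^2=F(x,m_0),\qquad \Delta m_0+\dv(m_0\nabla u_0)=0 .
\end{equation}
\end{definition}

The mass $\int m_0$ is not prescribed. Testing the second equation with $m_0e^{u_0}$ shows that $m_0e^{u_0}$ is constant. We write
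\[
F^{(j)}(x)=\p_m^jF(x,m_0(x)),\qquad V=m_0F^{(1)},\qquad \A=-\Delta+\nabla u_0\cdot\nabla .
\]
With Neumann conditions, $\A$ is self-adjoint for $(f,f')_0=\int_Mf\overline{f'}m_0$, and its kernel consists of the constants. Let $\Pi$ be the projection orthogonal to the constants, and let $H^1_\diamond=\Pi H^1(M)$.

\begin{definition}
A stationary state is \emph{stable} if $\mathcal E(f):=\|\nabla f\|_0^2+(Vf,f)_0>0$ for all nonzero $f\in H^1_\diamond$.
\end{definition}

If $\p_mF\ge0$, every stationary state is stable. The definition also allows moderately attractive interactions.

To interpret \eqref{fluct}, fix a filtration indexed by $t\in\R$. Let $B(f)$, for real $f\in H^1(M)$, be Brownian noises for this filtration, linear in $f$, with $d\langle B(f),B(f')\rangle=(\nabla f,\nabla f')_0\,dt$. We think of $v_t(f)$ as $\int v_tfm_0$, with $v_t$ defined modulo constants.

\begin{definition}\label{def:sol}
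A \emph{solution} of \eqref{fluct} is a progressively measurable pair of linear maps $\rho_t,v_t:H^1_\diamond\to L^2(\mathbb P)$, bounded uniformly in $t\in\R$, with $\rho_t$ extended by $\rho_t(1)=0$, such that
\[
d\rho(f)=-(\rho+v)(\A f)\,dt+\sqrt2\,dB(f),\qquad
dv(f)=[v(\A f)-\rho(Vf)]\,dt+d(\text{martingale})
\]
for all smooth real $f\in H^1_\diamond$ satisfying the Neumann condition.
\end{definition}

\subsection{Main unique identifiability results}

Below, $\OO$ is a nonempty smooth manifold which is identified with an open subset of both $M_1^\circ$ and $M_2^\circ$.

\begin{theorem}\label{main}
For $i=1,2$, let $(M_i,g_i,F_i)$ be an admissible game with a stable stationary state $U_i=(u_{0,i},m_{0,i})$. Then
\[
\MM_{g_1,F_1,U_1}=\MM_{g_2,F_2,U_2}
\]
if and only if there is a Riemannian isometry $\Phi:M_1\to M_2$, equal to the identity on $\OO$, such that
\[
m_{0,1}=m_{0,2}\circ\Phi,\qquad F_1^{(1)}=F_2^{(1)}\circ\Phi,
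\]
and such that $u_{0,1}-u_{0,2}\circ\Phi$ and $F_1^{(0)}-F_2^{(0)}\circ\Phi$ are constant.
\end{theorem}

One sequence of snapshots supplies the data.

\begin{corollary}\label{single}
Let $U$ be a stable stationary state of an admissible game. Fix $t_*>0$ and a countable dense set $\mathcal D\subset C_c^\infty(\OO;\R)$. Almost surely, the single record $\{\rho_{lt_*}(f):l\in\mathbb N,\ f\in\mathcal D\}$ determines $\MM_{g,F,U}$, and hence the right-hand side of \eqref{formal} in the sense of Theorem \ref{main}.
\end{corollary}

By Theorem \ref{main}, one state determines, up to a constant, a cost $a_0(x)+a_1(x)m^\gamma$ with known $\gamma\in\{1,2,\dots\}$. It cannot determine a general cost. For that, one observes the game at different population sizes, which need not be known.

\begin{theorem}\label{full}
Let $(M_i,g_i,F_i)$ be admissible games such that $\p_mF_i>0$ for $m>0$, and $F_i(x,m)\to\infty$ uniformly in $x$ as $m\to\infty$. Suppose that for each stationary state $U_1$ of the first game there is a stationary state $U_2$ of the second with $\MM_{g_1,F_1,U_1}=\MM_{g_2,F_2,U_2}$. Then there are an isometry $\Phi:M_1\to M_2$ fixing $\OO$ pointwise and a constant $c$ such that
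\[
F_1(x,m)=F_2(\Phi(x),m)+c\qquad\text{for all }x\in M_1,\ m\ge0 .
\]
\end{theorem}

These results rest on the following inverse spectral theorem.

\begin{theorem}\label{gelfand}
Let $J$ be a constant diagonal $p\times p$ matrix with diagonal entries $\pm1$. For $i=1,2$, let $(M_i,g_i)$ be as above, with $g_1=g_2$ on $\OO$, and let $Q_i$ be a smooth Hermitian matrix function on $M_i$. Let $D_i=J(-\Delta_{g_i}+Q_i)$ with Neumann conditions, and $R_i(\lambda)=(D_i-\lambda)^{-1}$. Suppose that
\begin{equation}\label{res}
R_1(\lambda)f=R_2(\lambda)f\ \text{ on }\OO\qquad\text{for all }f\in C_c^\infty(\OO;\C^p),
\end{equation}
whenever $\lambda=i\omega$ and $\omega>0$ is large. Then there is an isometry $\Phi:M_1\to M_2$, equal to the identity on $\OO$, with $Q_1=Q_2\circ\Phi$.
\end{theorem}

\section{Well-posedness of the forward problems}\label{sec:forward}

\subsection{The fluctuation system}

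Let $U$ be stable. By compactness, $\mathcal E$ is coercive on $H^1_\diamond$. We diagonalize it with respect to $(\A^{-1}\cdot,\cdot)_0$. This gives numbers $0<\omega_1\le\omega_2\le\dots\to\infty$ and a complete system of smooth real Neumann functions $e_j\in H^1_\diamond$. With $a_j=\A^{-1}e_j$, they satisfy
\[
(a_j,e_l)_0=\delta_{jl},\qquad \Pi(\A+V)e_j=\omega_j^2a_j .
\]
The $a_j$ form an orthonormal basis of $H^1_\diamond$ for $\|\nabla\cdot\|_0^2$, and the $e_j/\omega_j$ form one for $\mathcal E$. Hence
\begin{equation}\label{parseval}
\sum_j|(f,e_j)_0|^2=\|\nabla f\|_0^2,\qquad\sum_j\omega_j^2|(f,a_j)_0|^2=\mathcal E(f),\qquad f\in H^1_\diamond .
\end{equation}

\begin{theorem}
If $U$ is stable, then \eqref{fluct} has a unique solution. It is a stationary centered Gaussian process, and
\begin{equation}\label{cov}
\mathcal C_t(f,f')=\sum_j\frac{e^{-\omega_j|t|}}{\omega_j}(f,e_j)_0(f',e_j)_0 .
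\end{equation}
Consequently
\begin{equation}\label{FDT}
\int_\R e^{-i\omega t}\mathcal C_t(f,f')\,dt=2(G(\omega)f,f')_0,\qquad G(\omega)=(\omega^2\A^{-1}+\A+\Pi V\Pi)^{-1}\Pi .
\end{equation}
\end{theorem}

\begin{proof}
Given a solution, put $x_j=\rho(a_j)$ and $y_j=(\rho+v)(e_j)$. Then
\[
dx_j=-y_j\,dt+\sqrt2\,dB(a_j),\qquad dy_j=-\omega_j^2x_j\,dt+d(\text{martingale}),
\]
where the $B(a_j)$ are independent and standard. Thus $e^{-\omega_jt}(y_j-\omega_jx_j)$ is a martingale. It tends to zero in $L^2$ as $t\to\infty$, so it vanishes. Boundedness as $t\to-\infty$ now gives
\[
x_j(t)=\sqrt2\int_{-\infty}^te^{-\omega_j(t-s)}\,dB_s(a_j).
\]
Expanding $f$ in the two bases, we obtain
\[
\rho(f)=\sum_j(f,e_j)_0\,x_j,\qquad(\rho+v)(f)=\sum_j\omega_j(f,a_j)_0\,x_j .
\]
This proves uniqueness. Conversely, by \eqref{parseval} these series converge in $L^2(\mathbb P)$, as do their drift and martingale parts when $f$ is smooth and Neumann. They therefore define a solution. Formula \eqref{cov} follows. So does \eqref{FDT}, since $G(\omega)a_j=e_j/(\omega^2+\omega_j^2)$.
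\end{proof}

\subsection{The limit of a finite population}\label{sec:finite}

This subsection supports the model \eqref{fluct} and is not used later. Assume $\p_mF\ge0$, and normalize $\int m_0=1$. Finitely many players have no density, so the coupling must be regularized. Let $p_\delta$ be the kernel of $e^{-\delta\A}$ with respect to $m_0$. For $\mathbf x\in M^N$ put
\[
m_{\mathbf x}(y)=\frac{m_0(y)}N\sum_{l=1}^Np_\delta(y,x_l),\qquad
\mathcal V(\mathbf x)=N\int_M\int_{m_0(y)}^{m_{\mathbf x}(y)}\big(F(y,z)-F^{(0)}(y)\big)\,dz\,dy\ \ge0 .
\]
Define $\mathcal V^{-l}$ in the same way, omitting the $l$th term of the sum.

During $[-T,T]$, player $l$ controls the drift $\alpha^l$ of a reflected diffusion $X^l$ with generator $\Delta+\alpha^l\cdot\nabla$, and the driving noises are independent. The player pays $\frac12|\alpha^l|^2+F^{(0)}(X^l)+\mathcal V-\mathcal V^{-l}$ per unit time, and $u_0(X^l_T)$ at the end. Up to $O(1/N)$ for fixed $\delta$, the non-kinetic running cost is $F^{(0)}+e^{-\delta\A}[F(\cdot,m_{\mathbf x})-F^{(0)}]$, which is a regularization of $F$. Controls are open loop: they are processes adapted to all initial positions and noises, written in the coordinates of a fixed isometric embedding of $M$ and projected onto $TM$.

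\begin{proposition}
For each $N,T,\delta$ there are an initial law and an open loop Nash equilibrium of this game such that, for every real $\eta\in C_c^\infty(\R\times M)$,
\[
\lim_{\substack{T\to\infty\\ \delta\to0}}\ \lim_{N\to\infty}\E\exp\Big(\frac i{\sqrt N}\sum_l\int(\Pi\eta)(t,X_t^l)\,dt\Big)=\E\exp\Big(i\int\rho_t(\eta(t))\,dt\Big).
\]
The initial law has a density with respect to $m_0^{\otimes N}$ that is bounded uniformly in $N$.
\end{proposition}

\begin{proof}
Consider the total cost with running part $\sum_l(\frac12|\alpha^l|^2+F^{(0)}(X^l))+\mathcal V$ and terminal part $\sum_lu_0(X^l_T)$. It differs from the cost of player $l$ by terms that do not depend on that player's control. So its minimizer is a Nash equilibrium.

We find the minimizer by the logarithmic transform \cite{Fleming}. Let $\p_tZ=\sum_l\A_lZ+\frac12\mathcal VZ$, with $Z(T)=1$ and Neumann conditions. By \eqref{stat}, the function $\sum_lu_0(x_l)+Nc_0(T-t)-2\log Z$ solves the Bellman equation. The optimal drift is therefore $-\nabla u_0(x_l)+2\nabla_l\log Z$. Take the initial law proportional to $Z(-T,\cdot)m_0^{\otimes N}$. By Doob's transform, the law of the optimal process is proportional to $\exp(-\frac12\int_{-T}^T\mathcal V\,dt)\,\mathbb P_0^{\otimes N}$, where $\mathbb P_0$ is the law of the stationary diffusion with generator $-\A$.

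Put $\xi_N(t,y)=N^{-1/2}\sum_l(p_\delta(y,X^l_t)-1)$. Under $\mathbb P_0^{\otimes N}$ its third absolute moments are bounded. Since $m_{\mathbf x}$ is also bounded, Taylor's formula gives
\[
\int_{-T}^T\mathcal V\,dt=\frac12\int_{-T}^T(V\xi_N,\xi_N)_0\,dt+O_{L^1}(N^{-1/2}).
\]
We apply the central limit theorem in Hilbert space jointly to $\xi_N$ and to the sum in the statement. The limiting Gaussian field of the independent particles has covariance $e^{-|t|\A}\Pi$. As an operator on $L^2(\R\times M)$, this is the Fourier multiplier $C_0=2\A(\omega^2+\A^2)^{-1}\Pi$.

The weight is at most one, so we may pass to the limit in expectations. In particular the normalizing constants have a positive limit, which gives the bound on the initial law. Gaussian integration shows that the inner limit equals $\exp(-\frac12(C_K\eta,\eta))$, where
\[
C_K=C_0^{1/2}\big(1+\tfrac12C_0^{1/2}KC_0^{1/2}\big)^{-1}C_0^{1/2},\qquad K=1_{(-T,T)}\,e^{-\delta\A}Ve^{-\delta\A}\ge0 .
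\]
Finally $K\to V$ strongly, so $C_K\to2G(\omega)$ strongly. By \eqref{FDT}, this is the covariance of $\rho$.
\end{proof}

\section{Exponential decay of the resolvent}\label{sec:decay}

Let $D=J(-\Delta+Q)$ be as in Theorem \ref{gelfand}. It is a bounded perturbation of the self-adjoint operator $-J\Delta$. Hence its spectrum is discrete, and $\|R(\lambda)\|\le(|\im\lambda|-\|Q\|_\infty)^{-1}$ for $|\im\lambda|>\|Q\|_\infty$. In this section we assume that $D$ has no spectrum on $i\R$. The symbol $\|\cdot\|_E$ denotes the norm of $L^2(E)$.

\subsection{The decay rate}

Put
\[
\KK=\{k\in\C:\re k\cdot\im k\ne0\},\qquad b(k)=\frac{|\re k\,\im k|}{|k|}.
\]

\begin{lemma}\label{agmon}
Let $f\in L^2(M;\C^p)$ be supported in a closed set $E$, and let $\delta>0$. For $k$ in a compact subset of $\KK$ and small $h>0$,
\[
\|R(k^2/h^2)f\|_{\{d(\cdot,E)\ge\delta\}}\le Ce^{-\delta b(k)/h}\|f\| .
\]
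\end{lemma}

\begin{proof}
The components of $w=R(k^2/h^2)f$ satisfy $(-h^2\Delta+z^2)w^j=h^2(Jf-Qw)^j$, where $z^2=-J_{jj}k^2$ and $\re z>0$. Since $\re z$ is $|\re k|$ or $|\im k|$, we have $a:=b(k)/\re z<1$, uniformly on the compact set. Let $\mathsf e=\exp(b(k)d(\cdot,E)/h)$ and $v=\mathsf ew^j$. Multiply the equation by $\bar z\,\mathsf e^2\overline{w^j}$ and integrate by parts. The real part of the left side is at least
\[
\re z\,\Big[\|h\nabla v\|^2-2a|\im z|\,\|h\nabla v\|\|v\|+\big(|z|^2-a^2(\re z)^2\big)\|v\|^2\Big]\ge(1-a^2)|z|^2\re z\,\|v\|^2 .
\]
Thus $\|\mathsf ew\|\le Ch^2(\|f\|+\|\mathsf ew\|)$, and the last term is absorbed.
\end{proof}

For $f\in L^2(M;\C^p)$ set $w_h(x,k)=(R(k^2/h^2)f)(x)$. On $M^\circ\times\KK$ define
\[
\phi_f(x,k)=\inf_{\mathcal U}\ \limsup_{h\downarrow0}\ h\log\|w_h\|_{\mathcal U}\ \in[-\infty,0],
\]
where $\mathcal U$ runs over the relatively compact open neighborhoods of $(x,k)$. This function is upper semicontinuous and positively homogeneous of degree one in $k$. For compact $K\subset M^\circ\times\KK$ and continuous real $\varphi$, a finite covering gives
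\begin{equation}\label{laplace}
\limsup_{h\downarrow0}h\log\|e^{-\varphi/h}w_h\|_K\le\max_K(\phi_f-\varphi).
\end{equation}
If $f=0$ near the projection of $K$, Caccioppoli's inequality gives the same bound for $h\nabla_xw_h$. The \emph{decay rate} is
\[
\tau_f(x)=\inf_{k\in\KK}\frac{-\phi_f(x,k)}{b(k)}\in[0,\infty].
\]

\subsection{A comparison principle}

In the next lemma, $|\nabla^2\psi|$ is the operator norm of the Hessian.

\begin{lemma}\label{compare}
Let $G\Subset M^\circ$ be open, with $f=0$ on $G$. Let $\psi\in C(\overline G)\cap C^\infty(G)$ be nonnegative and satisfy
\begin{equation}\label{barrier}
\big(|\nabla\psi|^2-1\big)^2>8\,\psi\,|\nabla^2\psi|\,\big(2+|\nabla\psi|^2\big)\quad\text{in }G .
\end{equation}
If $\tau_f\ge\psi$ on $\p G$, then $\tau_f\ge\psi$ in $G$.
\end{lemma}

\begin{proof}
Suppose that $c=\sup\{\phi_f(x,k)+\psi(x)b(k):x\in\overline G,\ k\in\KK,\ |k|=1\}$ is positive. Since $\phi_f\le0$ and $b$ vanishes on the axes, the supremum is attained, at some $(x_0,k_0)$ with $x_0\in G$ and $k_0=e^{i\theta}\in\KK$. Write
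\[
\beta=b(k_0)=\tfrac\varsigma2\sin2\theta\in(0,\tfrac12],\quad\varsigma\in\{\pm1\},\qquad\sigma=|\nabla\psi(x_0)|,
\]
and note that $c\le\beta\psi(x_0)$. Near $(x_0,k_0)$ let
\[
\varphi(x,k)=-\psi(x)b(k)+c|k|+\big(d(x,x_0)^2+|k-k_0|^2\big)^2 .
\]
By homogeneity, $\phi_f-\varphi$ has the strict local maximum $0$ at $(x_0,k_0)$. Below, $\nabla$ and $\Delta$ act in $x$, and norms are taken in $(x,k)$.

\emph{Step 1: a concentrating sequence.} Let $\chi(x,k)$ be a cutoff with small support, equal to one near $(x_0,k_0)$. Put $\tilde v_h=\chi e^{-\varphi/h}w_h$. By the definition of $\phi_f$, we have $\|\tilde v_h\|\ge e^{-o(1)/h}$ along a sequence $h\to0$. By \eqref{laplace}, both $e^{-\varphi/h}w_h$ and $e^{-\varphi/h}h\nabla w_h$ are exponentially small on $\operatorname{supp}\chi$ outside any neighborhood of $(x_0,k_0)$.

Along a subsequence, a fixed component satisfies $\|\tilde v_h^j\|\ge p^{-1/2}\|\tilde v_h\|$. Put $v=\tilde v_h^j/\|\tilde v_h^j\|$ and $\epsilon=J_{jj}$. Then $\|v\|=1$, and $v,h\nabla v\to0$ in $L^2$ outside any neighborhood of $(x_0,k_0)$. On $\operatorname{supp}\chi$ we have $(-h^2\Delta-Jk^2)w_h=-h^2Qw_h$ and $\p_{\bar k}w_h=0$. Hence
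\begin{equation}\label{quasi}
\|Pv\|+\|Yv\|=O(h^2),
\end{equation}
where
\begin{gather*}
Y=h\p_{\bar k}+\varphi_{\bar k},\qquad P=P_++P_--\epsilon k^2,\\
P_+=-h^2\Delta-|\nabla\varphi|^2,\qquad P_-=-h(2\nabla\varphi\cdot\nabla+\Delta\varphi).
\end{gather*}
Here $P_+$ is symmetric and $P_-$ is skew-symmetric. The real and imaginary parts of $(Pv,v)\to0$ give
\begin{equation}\label{moments}
\|h\nabla v\|^2\to\beta^2\sigma^2+\epsilon\cos2\theta,\qquad(h\nabla\psi\cdot\nabla v,v)\to\frac{i\epsilon\sin2\theta}{2\beta}=i\epsilon\varsigma .
\end{equation}

\emph{Step 2: three commutators.} We have $Y^*=-h\p_k+\varphi_k$ and $[Y,Y^*]=2h\varphi_{k\bar k}$. At $(x_0,k_0)$, we find $4\varphi_{k\bar k}=3\beta\psi+c\le4\beta\psi$. By \eqref{quasi},
\begin{equation}\label{c1}
\limsup h^{-1}\|Y^*v\|^2\le2\beta\psi(x_0).
\end{equation}
Next, integration by parts gives
\begin{align*}
\|P^*v\|^2-\|Pv\|^2&=-4\re(P_+v,P_-v)\\
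&=8h\int\Big[\nabla^2\varphi(h\nabla v,h\nabla\bar v)+\nabla^2\varphi(\nabla\varphi,\nabla\varphi)|v|^2\Big]+O(h^3).
\end{align*}
Using \eqref{moments} and $\beta\le\frac12$, we obtain
\begin{equation}\label{c2}
\limsup h^{-1}\|P^*v\|^2\le8\beta|\nabla^2\psi(x_0)|(1+2\beta^2\sigma^2)\le4\beta|\nabla^2\psi(x_0)|(2+\sigma^2).
\end{equation}
Finally,
\[
[P,Y^*]=-2h\big[\epsilon k+2\nabla\varphi_k\cdot(\nabla\varphi+h\nabla)+h\Delta\varphi_k\big].
\]
By \eqref{moments}, $h^{-1}([P,Y^*]v,v)\to-2\Gamma$, where $\Gamma=\epsilon k_0+2b_k(k_0)(\beta\sigma^2-i\epsilon\varsigma)$. Since $2k_0b_k(k_0)=\beta-i\varsigma\cos2\theta$, we find
\[
k_0\Gamma=\beta^2\sigma^2+i\varsigma\beta(\epsilon-\sigma^2\cos2\theta).
\]
Therefore
\begin{equation}\label{c3}
4|\Gamma|^2=\beta^2\big[\sigma^4\sin^22\theta+4(\epsilon-\sigma^2\cos2\theta)^2\big]\ge\beta^2|\sigma^2e^{2i\theta}-\epsilon|^2\ge\beta^2(\sigma^2-1)^2 .
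\end{equation}

\emph{Step 3: conclusion.} We have $([P,Y^*]v,v)=(Y^*v,P^*v)-(Pv,Yv)$. The Cauchy--Schwarz inequality, \eqref{quasi} and \eqref{c1}--\eqref{c3} give
\[
\beta^2(\sigma^2-1)^2\le8\beta^2\psi(x_0)|\nabla^2\psi(x_0)|(2+\sigma^2).
\]
This contradicts \eqref{barrier}.
\end{proof}

\subsection{Fast decay forces the source to vanish}

\begin{lemma}\label{cross}
For each compact $K\subset M^\circ$ there are $L,r_0>0$ with the following property. Let $y\in K$ and $0<r\le r_0$. If $f=0$ on $B(y,r)$ and $\tau_f\ge Lr$ on $\overline B(y,r)$, then $f=0$ on $B(y,3r)$.
\end{lemma}

\begin{proof}
Write $B_r=B(y,r)$.

\emph{Step 1: a three-ball inequality.} Suppose that $W(x,s)$ is holomorphic in $s=s_1+is_2$ and solves $DW=\pm\p_s^2W$. Since $W$ is harmonic in $s$, its components satisfy
\[
\big(\Delta+(2\pm J_{jj})\p_{s_1}^2+2\p_{s_2}^2\big)W^j=(QW)^j .
\]
These are real elliptic equations, coupled only at order zero. Let $\mathbb B_r$ be the ball of radius $r$ about $(y,s_0)$ in $M\times\C$. There are $r_0,C>0$ and $\vartheta\in(0,1)$, independent of $y\in K$, $s_0$ and $r\le r_0$, such that
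\begin{equation}\label{three}
\|W\|_{\mathbb B_{4r}}\le C\|W\|_{\mathbb B_r}^\vartheta\|W\|_{\mathbb B_{6r}}^{1-\vartheta}.
\end{equation}
To see this, dilate normal coordinates by $1/r$. Each operator $\mathsf P$ on the left then has uniform ellipticity and smoothness bounds. It therefore satisfies the classical Carleman estimate (\cite[Ch.~8]{Hormander}, \cite{LRL})
\[
t^3\|e^{t\varphi}u\|^2+t\|e^{t\varphi}\nabla u\|^2\le C\|e^{t\varphi}\mathsf Pu\|^2,\qquad u\in C_c^\infty(\{\tfrac14<|X|<6\}),\quad t\ge t_1,
\]
with $\varphi=e^{-\gamma|X|}$ and uniform constants $\gamma,t_1,C$. Summing over $j$ absorbs the coupling. The usual cutoff and optimization in $t$ give \eqref{three}. In particular, such $W$ have the unique continuation property from open sets.

\emph{Step 2: two Laplace transforms.} Let $\zeta=e^{i\pi/4}$. For $|\arg s|<\pi/4$ define
\[
W_\pm(s)=\int_0^\infty\big[e^{-s\zeta t}R(\pm it^2)f+e^{-s\bar\zeta t}R(\mp it^2)f\big]\,t\,dt .
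\]
These functions are holomorphic with values in the domain of $D$, and
\[
(D\mp\p_s^2)W_\pm=s^{-2}(\zeta^{-2}+\bar\zeta^{-2})f=0 .
\]
The function $H(t)=t^2(R(it^2)-R(-it^2))f$ is bounded in $L^2$ and tends to $2if$ as $t\to\infty$. Dominated convergence gives, as $s\downarrow0$,
\begin{equation}\label{jump}
W_+(s)-W_-(s)=\int_0^\infty\big(e^{-\zeta t}-e^{-\bar\zeta t}\big)H(t/s)\,\frac{dt}t\ \longrightarrow\ \Big(-\frac{i\pi}2\Big)2if=\pi f .
\end{equation}

\emph{Step 3: extension to $s=0$.} Fix $L\ge200$ with $(L/4)^\vartheta\ge11$, and take $s_0=10r$. In this step the constants may depend on $f$ and $r$, but not on $l\in\mathbb N$. The sector contains the disc $|s-s_0|\le7r$, so Cauchy's estimate gives
\[
\|\p_s^lW_\pm\|_{\mathbb B_{6r}}\le C\,l!\,r^{-l}.
\]
Since $b(\zeta)=b(\bar\zeta)=\frac12$, the hypothesis, \eqref{laplace} and the mean value property in $k$ give $\|R(\pm it^2)f\|_{B_r}\le Ce^{-Lrt/3}$. Hence $W_\pm|_{B_r}$ is holomorphic for $|s|<Lr/3$, and
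\[
\|\p_s^lW_\pm\|_{\mathbb B_r}\le C\,l!\,(Lr/4)^{-l}.
\]
Apply \eqref{three} to $\p_s^lW_\pm$ and use the mean value property in $s$. We obtain
\[
\|\p_s^lW_\pm(s_0)\|_{B_{3r}}\le C\,l!\,(11r)^{-l}.
\]
So $W_\pm|_{B_{3r}}$ extends holomorphically to the disc $|s-s_0|<11r$, which contains the disc $|s|<r$. The equations persist by analytic continuation.

\emph{Step 4: conclusion.} On $B_{3r}\times\{|s|<r\}$ put
\[
\Xi(s)=W_+(s)+W_+(-s)-W_-(is)-W_-(-is).
\]
This function is even in $s$ and solves $D\Xi=\p_s^2\Xi$. By \eqref{jump}, $\Xi(0)=2\pi f$. On $B_r$ we have $\p_s^{2l}\Xi(0)=2\pi D^lf=0$ for all $l$, so $\Xi$ vanishes there. By unique continuation it vanishes on $B_{3r}$, and so does $f$.
\end{proof}

The two lemmas combine to give the sharp converse of Lemma \ref{agmon}.

\begin{proposition}\label{speed}
Let $\psi_0$ be a smooth real function on an open neighborhood $\mathcal N\subset M^\circ$ of $y_0$, with $\psi_0(y_0)=0$ and $|\nabla\psi_0(y_0)|>1$. Then there are $\varepsilon>0$ and a neighborhood $\mathcal N'$ of $y_0$ such that every $f\in L^2(M;\C^p)$ with
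\[
f=0\ \text{ on }\{\psi_0>\varepsilon\},\qquad\tau_f\ge\psi_0-\varepsilon\ \text{ on }\mathcal N,
\]
vanishes on $\mathcal N'$.
\end{proposition}

\begin{proof}
Let $\ell_0=\psi_0-d(\cdot,y_0)^2$. Choose $r_1>0$ and $\sigma_1>\sigma_2>1$ such that $\ell_0$ is smooth, with $|\nabla\ell_0|\ge\sigma_1$, on $\overline B(y_0,r_1)\subset\mathcal N$. Put
\[
\kappa=\inf_{\sigma\ge\sigma_2}\frac{(\sigma^2-1)^2}{8\sigma^2(2+\sigma^2)}>0 .
\]
Choose $\alpha\in(0,1)$ and $t_0\in(0,r_1^2]$ so small that
\[
(1-\alpha)\sigma_1\ge\sigma_2,\qquad\frac\alpha{1-\alpha}+t_0\sup_{B(y_0,r_1)}|\nabla^2\ell_0|<\kappa .
\]
These choices do not depend on $\varepsilon$. Set
\[
\ell=\ell_0-\varepsilon,\qquad G=\{y\in B(y_0,r_1):0<\ell(y)<t_0\},\qquad\psi=t_0^\alpha\ell^{1-\alpha}.
\]
In $G$ we have $f=0$ and $|\nabla\psi|\ge\sigma_2$. Moreover
\[
\psi|\nabla^2\psi|\le\frac\alpha{1-\alpha}|\nabla\psi|^2+t_0|\nabla\psi||\nabla^2\ell_0|<\kappa|\nabla\psi|^2,
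\]
so \eqref{barrier} holds. At a point of $\p G$ there are two cases. If $\ell\in\{0,t_0\}$, then $\psi=\ell\le\tau_f$. If $d(\cdot,y_0)=r_1$, then $\tau_f\ge\ell+r_1^2\ge t_0\ge\psi$. Lemma \ref{compare} now gives $\tau_f\ge t_0^\alpha\ell^{1-\alpha}$ in $G$.

Let $y=\exp_{y_0}(2r\nabla\psi_0/|\nabla\psi_0|)$ and $\varepsilon=r/2$. For small $r$ we have $r\le\ell_0<t_0$ on $\overline B(y,r)$, so this ball lies in $G$. On it, $\tau_f\ge t_0^\alpha(r/2)^{1-\alpha}$. Take $L,r_0$ from Lemma \ref{cross} for $K=\overline B(y_0,r_1)$, and fix $r\le r_0$ so small that this bound exceeds $Lr$. Then $f=0$ on $\mathcal N'=B(y,3r)$, which contains $y_0$.
\end{proof}

\section{Proof of Main Theorems}\label{sec:proof}

We first prove Theorem \ref{gelfand}. By analytic continuation, \eqref{res} holds on the whole common resolvent set. Replacing both $Q_i$ by $Q_i-aJ$, with $a\in\R$, replaces $D_i$ by $D_i-a$. The spectra are countable, so we may assume that neither meets $i\R$.

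\subsection{An Intertwining Operator}

Let $[X,Y]=(JX,Y)_{L^2}$. Since $D_i^*=JD_iJ$, we have $[R_i(\lambda)X,Y]=[X,R_i(\bar\lambda)Y]$. Let $\Lambda=\{\lambda:|\im\lambda|>\max_i\|Q_i\|_\infty\}$.

\begin{lemma}
There is a bounded invertible operator $\TT:L^2(M_1;\C^p)\to L^2(M_2;\C^p)$ such that
\[
\TT R_1(\lambda)=R_2(\lambda)\TT\quad(\lambda\in\Lambda),\qquad\TT^{-1}=J\TT^*J .
\]
Moreover $\TT X=X$ on $\OO$ for every $X$, and $\TT f=f$ whenever $f$ vanishes outside $\OO$.
\end{lemma}

\begin{proof}
Let $\mathcal X_i$ be the span of all $R_i(\lambda)f$ with $\lambda\in\Lambda$ and $f\in C_c^\infty(\OO;\C^p)$.

\emph{Density.} Suppose that $[Y,X]=0$ for all $X\in\mathcal X_i$. Let $Z$ be the largest open subset of $M_i^\circ$ on which $R_i(\lambda)Y=0$ for all $\lambda\in\Lambda$. Then $Z\supset\OO$, and on $Z$ we have $Y=0$ and $\tau_Y=\infty$. If a small ball $\overline B(y,r)$ lies in $Z$, Lemma \ref{cross} gives $Y=0$ on $B(y,3r)$. Elliptic unique continuation for $D_i-\lambda$ then gives $B(y,3r)\subset Z$. Chains of balls show that $Z=M_i^\circ$, so $Y=0$. Thus $\mathcal X_i$ is dense in $L^2$.

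By the resolvent identity, the $H^1$ closure of $\mathcal X_i$ contains $R_i(\mu)\mathcal X_i$ for $\mu\in\Lambda$. It therefore contains the domain of $D_i$, and $\mathcal X_i$ is dense in $H^1$ as well.

\emph{Definition.} For $\lambda\ne\bar\mu$ we have
\begin{gather*}
[R_i(\lambda)f,R_i(\mu)f']=\frac{[(R_i(\lambda)-R_i(\bar\mu))f,f']}{\lambda-\bar\mu},\\
[D_iR_i(\lambda)f,R_i(\mu)f']=[f,R_i(\mu)f']+\lambda[R_i(\lambda)f,R_i(\mu)f'] .
\end{gather*}
By \eqref{res}, these numbers do not depend on $i$. By continuity, the same holds for $\lambda=\bar\mu$. Together with density, this shows that $\TT R_1(\lambda)f:=R_2(\lambda)f$ gives a well defined linear bijection $\mathcal X_1\to\mathcal X_2$. It preserves $[X,Y]$, and it preserves $[D_iX,X]=\|\nabla X\|^2+(Q_iX,X)$.

\emph{Boundedness.} The last fact gives
\[
\|\TT X\|_{H^1}\le C\big(\|X\|_{H^1}+\|\TT X\|_{L^2}\big).
\]
Suppose that $\|X_l\|_{H^1}\to0$ while $\|\TT X_l\|_{H^1}=1$. For $Y\in\mathcal X_1$ we have $[\TT X_l,\TT Y]=[X_l,Y]\to0$. Hence $\TT X_l\to0$ weakly in $H^1$, and so strongly in $L^2$. This contradicts the inequality.

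The same argument applies to $\TT^{-1}$, so $\TT$ extends to an isomorphism of the spaces $H^1$. Since it preserves $[\cdot,\cdot]$, it also extends to an isomorphism of their duals. Interpolation in the scale of the Neumann Laplacian gives an isomorphism of the spaces $L^2$.

Preservation of $[\cdot,\cdot]$ means that $\TT^{-1}=J\TT^*J$. The intertwining relation follows on $\mathcal X_1$ from the resolvent identity, and the equality $\TT X=X$ on $\OO$ follows there from \eqref{res}. Both extend by density. Finally, $R_2\TT f=\TT R_1f=R_2f$ for $f\in C_c^\infty(\OO;\C^p)$, so $\TT f=f$.
\end{proof}

\subsection{Recovery of the State Space}

Let $S\subset M_1\times M_2$ be the support of $\TT$. That is, $(x,y)\notin S$ if $1_B\TT1_A=0$ for some neighborhoods $A$ of $x$ and $B$ of $y$. The set $S$ is compact. For Borel sets $A$ and $B$,
\begin{equation}\label{supp}
(A\times B)\cap S=\emptyset\quad\Longrightarrow\quad1_B\TT1_A=0 .
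\end{equation}
For compact sets this follows by partitioning them into small pieces, and in general by inner regularity. Since boundaries are null sets, \eqref{supp} shows that $S$ is the closure of $S\cap(M_1^\circ\times M_2^\circ)$.

The support of $\TT^{-1}=J\TT^*J$ is the transpose of $S$, so the two manifolds play symmetric roles. The fibers $S_x=\{y:(x,y)\in S\}$ and $S^y=\{x:(x,y)\in S\}$ are nonempty, because $\TT$ is invertible. For $z\in\OO$ we have $S_z=S^z=\{z\}$.

\begin{lemma}\label{lift}
If $(x,y)\in S$ and $y'\in M_2$, there is $x'\in S^{y'}$ with $d_1(x,x')\le d_2(y,y')$. The same holds with the two manifolds interchanged.
\end{lemma}

\begin{proof}
Fix $x\in M_1$ and put $a(y)=d_1(x,S^y)$. This function is bounded and lower semicontinuous. It suffices to prove that it is $1$-Lipschitz.

Let $X\in L^2(M_1;\C^p)$ vanish outside $B(x,r)$, and put $f=\TT X$. If $r<r'<a(y)$, then \eqref{supp} gives a neighborhood $B$ of $y$ with $1_B\TT1_{B(x,r')}=0$. Hence $f=0$ on $B$. By the intertwining relation and Lemma \ref{agmon},
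\[
\|R_2(k^2/h^2)f\|_B\le\|\TT\|\,\|R_1(k^2/h^2)X\|_{M_1\setminus B(x,r')}\le Ce^{-(r'-r)b(k)/h}.
\]
We conclude that
\begin{equation}\label{transfer}
f=0\ \text{ on }\{a>r\},\qquad\tau_f\ge a-r\ \text{ on }M_2^\circ .
\end{equation}

We claim that a smooth function which touches $a$ from below at $y_0\in M_2^\circ$ has gradient of length at most one there. Otherwise $a\ge a(y_0)+\psi_0$ near $y_0$, with $\psi_0$ as in Proposition \ref{speed}. Take $\varepsilon$ and $\mathcal N'$ from that proposition, and let $r=a(y_0)+\varepsilon$. By \eqref{transfer}, the proposition applies to every $f=\TT X$ as above. So $1_{\mathcal N'}\TT1_{B(x,r)}=0$. This gives $a(y_0)\ge r$, a contradiction.

Now let $y\in M_2^\circ$ and $\sigma>1$, and let $\overline B(y,2r)\subset M_2^\circ$ be a normal ball. Choose a smooth function $\Theta$ with $\Theta(t)=\sigma t$ for $t\le r$, with $\Theta'\ge\sigma$, and with $\Theta(2r)>\sup a$. The minimum of $a+\Theta(d_2(y,\cdot))$ on the closed ball is not attained on its boundary. By the claim, it can only be attained at $y$. Hence $a(y)\le a(y')+\sigma d_2(y,y')$ when $d_2(y,y')\le r$. Letting $\sigma\downarrow1$ and summing along curves, we see that $a$ is $1$-Lipschitz on $M_2^\circ$.

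Finally, $a$ is lower semicontinuous and $S$ is the closure of its interior pairs. So the boundary values of $a$ are the limits of its interior values.
\end{proof}

\begin{lemma}
The set $S$ is the graph of a Riemannian isometry $\Phi:M_1\to M_2$.
\end{lemma}

\begin{proof}
Call a pair $(z,z')\in S$ \emph{exclusive} if $S_z=\{z'\}$ and $S^{z'}=\{z\}$. By Lemma \ref{lift}, this is equivalent to
\begin{equation}\label{dist}
d_1(x,z)=d_2(y,z')\qquad\text{for all }(x,y)\in S .
\end{equation}
The exclusive pairs therefore form the graph of a distance preserving bijection $\Phi:E_1\to E_2$ between closed sets. Let $G$ be the set of $z\in M_1^\circ\cap\operatorname{int}E_1$ with $\Phi(z)\in M_2^\circ\cap\operatorname{int}E_2$. It is open and contains $\OO$. We show that it is closed in $M_1^\circ$. Let $x_0\in\overline G\cap M_1^\circ$ and $y_0=\Phi(x_0)$.

Suppose that $y_0\in\p M_2$. Take $z\in G$ close to $x_0$, a boundary point $y_1$ nearest to $\Phi(z)$, and $x_1\in S^{y_1}$. Then $l=d_2(\Phi(z),y_1)=d_1(z,x_1)$ is small and positive. Prolong the minimizing geodesic from $z$ to $x_1$ by a small length $\varepsilon$, to a point $x_2$. By Lemma \ref{lift} and \eqref{dist}, some $y_2\in S_{x_2}$ satisfies
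\[
d_2(y_1,y_2)\le\varepsilon,\qquad d_2(\Phi(z),y_2)=l+\varepsilon .
\]
But the segment from $\Phi(z)$ to $y_1$ meets $\p M_2$ orthogonally. In boundary normal coordinates, its point at distance $\varepsilon$ from $y_1$ lies within $(\sqrt2+o(1))\varepsilon$ of $y_2$. So $d_2(\Phi(z),y_2)\le l+(\sqrt2-1+o(1))\varepsilon$, a contradiction.

Thus $y_0\in M_2^\circ$. Choose $r$ so that $B(x_0,3r)$ and $B(y_0,3r)$ are strongly convex interior balls. Let $y\in B(y_0,r)$. By \eqref{dist}, all points $x\in S^y$ lie in $B(x_0,r)$ and have the same distance to each $z$ in the nonempty open set $G\cap B(x_0,r)$. Since $\nabla_zd_1(x,z)^2=-2\exp_z^{-1}x$, the fiber $S^y$ is a single point. Symmetrically, $S_x$ is a single point for $x\in B(x_0,r)$. Hence $B(x_0,r)\subset E_1$ and $B(y_0,r)\subset E_2$, so $x_0\in G$.

It follows that $G=M_1^\circ$ and $E_1=M_1$. Every pair in $S$ is then exclusive, so $E_2=M_2$. By the Myers--Steenrod theorem, $\Phi$ is a smooth isometry of the interiors. It preserves the distance to the boundary and the normal geodesics, so it is smooth up to the boundary.
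\end{proof}

\begin{proof}[Proof of Theorem \ref{gelfand}]
The isometry $\Phi$ is the identity on $\OO$. We use it to identify the two manifolds, so that $S$ is the diagonal. By \eqref{supp}, $\TT$ commutes with every indicator function. It is therefore multiplication by a bounded matrix function $\mathsf T(x)$. Since $\TT$ maps the domain of $D_1^l$ to that of $D_2^l$ for all $l$, the function $\mathsf T$ is smooth in the interior.

Now compare coefficients in $J(-\Delta+Q_2)\mathsf T=\mathsf TJ(-\Delta+Q_1)$. The second order terms give $J\mathsf T=\mathsf TJ$, and the first order terms give $\nabla\mathsf T=0$. Since $\mathsf T=I$ on $\OO$, we have $\mathsf T=I$ everywhere. Hence $Q_1=Q_2$.
\end{proof}

\subsection{Recovery of Stationary Solution and Hamiltonian}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{cov}, the data depend only on $(M,g,m_0,V)$ and $\OO$. This proves the ``if'' part. Assume now that the data agree.

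\emph{Step 1: the coefficients in the window.} Extend $\mathcal C_t$ to a Hermitian form. For $f\in C_c^\infty(\OO)$, formulas \eqref{parseval} and \eqref{cov} give
\[
-\p_t\mathcal C_t(f,f)\big|_{t=0+}=\|\nabla f\|_0^2,\qquad-\p_t^3\mathcal C_t(f,f)\big|_{t=0+}=\|\nabla\A f\|_0^2+(V\A f,\A f)_0 .
\]
Insert $f=\chi e^{il\eta}$, with $\chi$ and $\eta$ real, and let $l\to\infty$. The leading terms determine the measures $|d\eta|_g^2\,m_0\,d\mathrm{vol}_g$ and $|d\eta|_g^6\,m_0\,d\mathrm{vol}_g$ on $\OO$. Hence they determine $g$ and $m_0$ there, and so also $\A$. The form $(V\A f,\A f)_0$ is then known, and the same test functions give $V$ on $\OO$.

\emph{Step 2: the resolvent in the window.} Let $\widetilde D(\mu,\nu)=(\A\nu,(\A+V)\mu)$. Let $\widetilde R=(\widetilde D-\lambda)^{-1}$, where $\lambda=i\omega$ and $\omega$ is large. For $f\in C_c^\infty(\OO)$, the pair $(\mu,\nu)=\widetilde R(0,f)$ solves
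\[
\A\nu=\lambda\mu,\qquad(\A+V)\mu-\lambda\nu=f .
\]
The first equation gives $\mu=\Pi\mu$ and $\Pi\nu=\lambda\A^{-1}\mu$. Therefore
\[
\mu=G(\omega)f,\qquad\nu=\lambda^{-1}\big((\A+V)\mu-f\big).
\]
By \eqref{FDT} and Step 1, the data determine both functions on $\OO$. Moreover
\[
\lambda\widetilde R(f,0)=\widetilde R\big(0,(\A+V)f\big)-(f,0).
\]
So the data determine all four entries of $\widetilde R$ on $\OO\times\OO$.

\emph{Step 3: reduction to Theorem \ref{gelfand}.} By \eqref{stat},
\begin{equation}\label{q}
q:=\frac{\Delta\sqrt{m_0}}{\sqrt{m_0}}=\tfrac12\big(F^{(0)}-c_0\big),\qquad\A=m_0^{-1/2}(-\Delta+q)\,m_0^{1/2}.
\end{equation}
The substitution $(\mu,\nu)=m_0^{-1/2}(X^1+X^2,X^1-X^2)$ preserves the Neumann conditions, and on $\OO$ it is the same for both games. It transforms $\widetilde D$ into $J(-\Delta+Q)$, where
\[
J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Q=qI+\frac V2\begin{pmatrix}1&1\\1&1\end{pmatrix}.
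\]
Theorem \ref{gelfand} provides the isometry $\Phi$. After identifying the manifolds, it gives $q_1=q_2$ and $V_1=V_2$. The functions $\sqrt{m_{0,i}}$ solve the same equation $(-\Delta+q)\sqrt{m_{0,i}}=0$ and agree on $\OO$, so they agree everywhere. The remaining assertions follow from $V=m_0F^{(1)}$, from \eqref{q}, and from the constancy of $m_0e^{u_0}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{single}]
For $f\in\mathcal D$, the sequence $\rho_{lt_*}(f)$ is stationary and Gaussian, and its covariance tends to zero. It is therefore ergodic. Its empirical correlations converge almost surely to $\mathcal C_{lt_*}(f,f)$, simultaneously for all $l$ and all $f\in\mathcal D$. By \eqref{cov}, these numbers are the moments of the finite measure
\[
\sum_j\omega_j^{-1}(f,e_j)_0^2\,\delta_{\exp(-\omega_jt_*)}
\]
on $[0,1]$. They determine this measure, and hence $\mathcal C_t(f,f)$ for all $t$. Density and polarization give \eqref{data}.
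\end{proof}

\subsection{Recovery of Running Cost}

\begin{proof}[Proof of Theorem \ref{full}]
All stationary states are stable, so Theorem \ref{main} applies to each pair $U_1,U_2$. The resulting isometries agree on $\OO$, so they coincide. We use this isometry to identify the manifolds. Then $\p_mF_1=\p_mF_2$ on the graph of every stationary density of the first game. We show that these graphs cover $M_1\times(0,\infty)$.

By \eqref{q}, the stationary densities are the squares of the positive Neumann solutions of the logistic equation
\[
-2\Delta\varphi+F_1(x,\varphi^2)\varphi=c\varphi .
\]
We use the standard method of sub- and supersolutions for such equations \cite[Ch.~3]{CC}. Let $c_*$ be the principal Neumann eigenvalue of $-2\Delta+F_1(x,0)$. For $c>c_*$, small multiples of the principal eigenfunction are subsolutions, and large constants are supersolutions. So a positive solution $\varphi_c$ exists. Since $F_1$ is strictly increasing in $m$, this solution is unique and dominates every positive subsolution.

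Hence $\varphi_c$ increases with $c$. It is continuous in $c$, by uniqueness and elliptic estimates. As $c\downarrow c_*$ it tends to a nonnegative solution, and testing with the principal eigenfunction shows that this limit is zero. As $c\to\infty$ it tends to infinity, because every positive constant is eventually a subsolution. So for each $x$, the map $c\mapsto\varphi_c(x)^2$ takes every positive value.

It follows that $F_1-F_2$ does not depend on $m$. By Theorem \ref{main}, it is constant along the graph of any one stationary density. It is therefore constant.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Agmon} S. Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.

\bibitem{BK} M. Belishev and Y. Kurylev, To the reconstruction of a Riemannian manifold via its spectral data (BC-method), \emph{Comm. Partial Differential Equations} 17 (1992).

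\bibitem{CC} R. S. Cantrell and C. Cosner, \emph{Spatial Ecology via Reaction-Diffusion Equations}, Wiley, 2003.

\bibitem{DLR} F. Delarue, D. Lacker and K. Ramanan, From the master equation to mean field game limit theory: a central limit theorem, \emph{Electron. J. Probab.} 24 (2019).

\bibitem{DLZ} M.-H. Ding, H. Liu and G.-H. Zheng, Determining a stationary mean field game system from full/partial boundary measurement, \emph{SIAM J. Math. Anal.} 57 (2025).

\bibitem{DKSU} D. Dos Santos Ferreira, C. Kenig, J. Sj\"ostrand and G. Uhlmann, On the linearized local Calder\'on problem, \emph{Math. Res. Lett.} 16 (2009).

\bibitem{FK} A. Feizmohammadi and K. Krupchyk, Inverse spectral problems with sparse data and applications to passive imaging on manifolds, arXiv:2507.22723.

\bibitem{Fleming} W. Fleming, Exit probabilities and optimal stochastic control, \emph{Appl. Math. Optim.} 4 (1978).

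\bibitem{HLOS} T. Helin, M. Lassas, L. Oksanen and T. Saksala, Correlation based passive imaging with a white noise source, \emph{J. Math. Pures Appl.} 116 (2018).

\bibitem{Hormander} L. H\"ormander, \emph{Linear Partial Differential Operators}, Springer, 1963.

\bibitem{HMC} M. Huang, R. Malham\'e and P. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006).

\bibitem{Kubo} R. Kubo, The fluctuation-dissipation theorem, \emph{Rep. Prog. Phys.} 29 (1966).

\bibitem{KOP} Y. Kurylev, L. Oksanen and G. Paternain, Inverse problems for the connection Laplacian, \emph{J. Differential Geom.} 110 (2018).

\bibitem{LaLa} G. Lambrecht and M. Lauri\`ere, Bayesian learning of parametric mean field games with common noise, arXiv:2610.23387.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007).

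\bibitem{LRL} J. Le Rousseau and G. Lebeau, On Carleman estimates for elliptic and parabolic operators. Applications to unique continuation and control of parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 18 (2012).

\bibitem{LiuLo} H. Liu and C. W. K. Lo, Simultaneously decoding the unknown stationary state and function parameters for mean field games, arXiv:2501.11955.

\bibitem{LLZ} H. Liu, C. W. K. Lo and S. Zhang, Decoding a mean field game by the Cauchy data around its unknown stationary states, \emph{J. Lond. Math. Soc.} 111 (2025).

\bibitem{book} H. Liu, C. W. K. Lo and S. Zhang, \emph{Inverse Problems for Mean Field Games}, arXiv:2503.14914.

\bibitem{LMZ} H. Liu, C. Mou and S. Zhang, Inverse problems for mean field games, \emph{Inverse Problems} 39 (2023).

\bibitem{LZ} H. Liu and S. Zhang, Inverse boundary problem for a mean field game system with probability density constraint, arXiv:2402.13274.

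\bibitem{OA} OpenAI, Smooth anisotropic uniqueness in the Calder\'on problem from one boundary patch, preprint, 2026, github.com/openai/math.

\bibitem{Robbiano} L. Robbiano, Th\'eor\`eme d'unicit\'e adapt\'e au contr\^ole des solutions des probl\`emes hyperboliques, \emph{Comm. Partial Differential Equations} 16 (1991).

\bibitem{SGU} I. Swiecicki, T. Gobron and D. Ullmo, Schr\"odinger approach to mean field games, \emph{Phys. Rev. Lett.} 116 (2016).

\bibitem{Tataru} D. Tataru, Unique continuation for solutions to PDE's; between H\"ormander's theorem and Holmgren's theorem, \emph{Comm. Partial Differential Equations} 20 (1995).

\end{thebibliography}
\end{document}
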